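\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
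\newcommand{\sK}{\mathscr{K}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VSig}[2]{\mathrm{VSig}(#1;#2)}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\begin{document}

\title{The Volterra signature without a clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signature methods usually append time to the data before computing features. For the \emph{Volterra signature} $\VSig{x}{k}$, Hager, Harang, Pelizzari and Tindel proved that linear functionals are universal after this augmentation, provided that the kernel $k$ is exponential. We show that for most kernels the augmentation can be dropped. Let $k(h)=h^{\beta-1}g(h)$ with $0<\beta\le1$, $g$ analytic and $g(0)\ne0$. Consider the open dense set of smooth paths in $\RR^d$, $d\ge2$, which never stop and have contact of finite order with their tangent lines. Linear functionals of the \emph{unaugmented} Volterra signature are universal on all compact subsets of this set if and only if $k$ is not of the form $\alpha e^{-\lambda h}(\sinh(\omega h)/\omega)^{\beta-1}$. For the singular exceptions, which include fractional and gamma kernels, universality is restored by prescribing the terminal speed and its derivative. Injectivity holds for every nonconstant kernel of the class. The proofs start from a representation of $\VSig{x}{k}$ as an expected signature.
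\end{abstract}

\maketitle

\section{Introduction}

A system with \emph{memory} responds both to what happened and to how long ago it happened. The path signature records only the first, since it does not change when a path is run at a different speed. The usual remedy is to replace a signal $x:[0,T]\to\RR^d$ by $\widehat x_t=(t,x_t)$. This raises the number of features at level $n$ from $d^n$ to $(d+1)^n$.

The \emph{Volterra signature} was introduced by Harang and Tindel \cite{HT} and developed as a feature map by Hager, Harang, Pelizzari and Tindel \cite{HHPT}. For a scalar convolution kernel $k$, its coordinates at the terminal time are $\VSig{x}{k}^{\varnothing}=1$ and
\begin{equation}\label{eq:vsig}
\VSig{x}{k}^{i_1\cdots i_n}=\int_{0<r_1<\dots<r_n<T}\ \prod_{l=1}^n k(r_{l+1}-r_l)\dd x^{i_l}_{r_l},\qquad r_{n+1}=T.
\end{equation}
Injectivity after augmentation is proved in \cite[Theorem 3.5]{HHPT}. For exponential kernels, \cite[Theorem 3.17]{HHPT} shows that linear functionals of $\VSig{\widehat x}{k}$ approximate every continuous functional on a compact set of Lipschitz paths. Other kernels are left open there. The difficulty is that the coordinates \eqref{eq:vsig} satisfy no shuffle identity, so the Stone--Weierstrass theorem does not apply to their span.

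Elapsed time already enters \eqref{eq:vsig} through the kernel. In this article we determine when this makes the time channel unnecessary. We consider kernels $k(h)=h^{\beta-1}g(h)$ with $0<\beta\le1$, $g$ smooth and $g(0)\ne0$. They may be singular and may change sign. We call a path \emph{turning} if it never stops and has contact of finite order with each of its tangent lines. In dimension $d\ge2$ this is an open and dense condition on smooth paths. Our results are the following.

\begin{itemize}
\item \emph{Linear universality without augmentation.} Suppose that the expansion of $k$ at the origin is not that of one of the kernels
\begin{equation}\label{eq:proj}
\alpha\, e^{-\lambda h}\Big(\frac{\sinh\omega h}{\omega}\Big)^{\beta-1},\qquad \omega^2\in\RR .
\end{equation}
Then linear functionals of $\VSig{x}{k}$ are universal on compact sets of turning paths. If $\beta<1$, this holds for every kernel, in particular the fractional one, once the terminal speed and its derivative are prescribed. Only finitely many derivatives are needed, and the signal may have any number of further channels which are merely Lipschitz (Theorem~\ref{thm:main}).

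\item \emph{Classification of kernels.} For each kernel \eqref{eq:proj}, linear universality fails in every neighbourhood of every smooth turning path. For analytic $g$ this gives a necessary and sufficient condition. Injectivity, in contrast, fails only for constant kernels (Theorem~\ref{thm:class}).

\item \emph{An expected signature formula.} The Volterra signature of $x$ is the expected classical signature, under a signed measure, of a path obtained by sampling $\dot x$ along a subordinator (Proposition~\ref{prop:sampling}). This formula takes the place of the shuffle identity.
\end{itemize}

Thus, among analytic kernels with $k(0)\neq0$, the exponential kernels of \cite[Theorem 3.17]{HHPT} are the only ones that need a time channel on turning paths. Unlike that theorem, ours imposes a geometric condition on the paths. Some such condition is unavoidable without augmentation, see Remark~\ref{rem:scope}.

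\smallskip
\noindent\textbf{Related literature.}
The closest work is \cite{HHPT}. Since then, Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite[Corollary 2.19]{CHPP} and Ali, Feng and Tindel \cite[Theorem 5.4]{AFT} have obtained linear universality for general kernels. Both keep the time channel, and both enlarge the family \eqref{eq:vsig} until a shuffle identity holds. We use neither a time channel nor further iterated integrals. That a fixed kernel destroys reparameterization invariance is noted for the fading memory signature in \cite[Section 4.3]{AS}.

Products of potential densities as in \eqref{eq:vsig} are classical for regenerative sets and subordinators \cite{Ki,Be}, and so is the solution of fractional equations by subordination \cite{BM}. Proposition~\ref{prop:sampling} is a signed version of these ideas. To exploit it we rely on the theorems of Hambly and Lyons \cite{HL} and of Chevyrev and Lyons \cite{CL}. The problem that remains is a continuous analogue of population recovery from the deletion channel \cite{BCFSS}.

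\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:exp} sets up the notation, proves the expected signature formula, and uses it to pass from linear to nonlinear functions of the direction of the path. Section~\ref{sec:feature} states and proves the two main theorems. Section~\ref{sec:app} treats concrete kernels and the Volterra signature kernel.

\section{The Volterra signature as an expected signature}\label{sec:exp}

In this section we connect \eqref{eq:vsig} with the classical signature, denoted by $\Sig$, and draw a first consequence for measures on path space.

\subsection{Preliminaries}\label{sec:prelim}

Signals are defined on $[0,T]$ and start at the origin. We write $\cC^{0,1}(\RR^d)$ for the Lipschitz paths, with norm $\|\dot x\|_\infty$, and $\cC^p(\RR^d)$ for the paths of class $C^p$, $p\le\infty$, with the usual topology. A point of $\Delta^n=\{0<r_1<\dots<r_n<T\}$ is called a \emph{chain}. We always set $r_0=0$ and call the intervals $[r_{l-1},r_l]$, $1\le l\le n$, the \emph{links} of the chain. It is convenient to count time backwards from $T$. With $u(r)=\dot x_{T-r}$, formula \eqref{eq:vsig} reads
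\begin{equation}\label{eq:rev}
\VSig{x}{k}^{i_n\cdots i_1}=\int_{\Delta^n}\prod_{l=1}^n k(r_l-r_{l-1})\,u^{i_l}(r_l)\dd r .
\end{equation}

\begin{defn}
Let $\sK$ be a compact set of paths. We say that $\VSig{\cdot}{k}$ is \emph{linearly universal} on $\sK$ if its coordinates span a dense subspace of $C(\sK)$. A finite signed Borel measure $\mu$ on $\sK$ is \emph{annihilating} if $\int\VSig{x}{k}^w\mu(\dd x)=0$ for every word $w$, including the empty one.
\end{defn}

By the Hahn--Banach and Riesz theorems, linear universality holds if and only if every annihilating measure is zero. Except in Proposition~\ref{prop:fail}, we work with the following kernels.

\begin{hyp}\label{hyp:k}
We have $k(h)=h^{\beta-1}g(h)$, where $0<\beta\le1$, $g\in C^\infty([0,T])$ and $g(0)\ne0$.
\end{hyp}

We extend $g$ smoothly to $\RR$. Multiplying $k$ by a nonzero constant only rescales the levels of \eqref{eq:vsig}, so in the proofs we assume $g(0)=1/\Gamma(\beta)$.

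\begin{defn}\label{def:order}
For $\omega^2\in\RR$ let $s_\omega(h)=\sinh(\omega h)/\omega$, with $s_0(h)=h$. A kernel is \emph{projective} if it equals $\alpha e^{-\lambda h}s_\omega(h)^{\beta-1}$ with $\alpha\ne0$, $\lambda\in\RR$, $\beta>0$ and $\omega^2>-\pi^2/T^2$.

For $k$ as in Hypothesis~\ref{hyp:k}, put $\omega^2=3(\log|g|)''(0)/(\beta-1)$ if $\beta<1$, and $\omega=0$ if $\beta=1$. For $h$ near $0$ let
\[
\gamma(h)=\log|g(h)|-(\beta-1)\log\frac{s_\omega(h)}{h}.
\]
The \emph{order} of $k$ is $m(k)=\inf\{m\ge0:\gamma^{(m+2)}(0)\ne0\}$.
\end{defn}

Since $\log(s_\omega(h)/h)=\omega^2h^2/6+O(h^4)$, we have $\gamma''(0)=0$ whenever $\beta<1$. If $g$ is real analytic on $[0,T]$, then $m(k)=\infty$ if and only if $\gamma$ is affine, that is, if and only if $k$ is projective.

\begin{defn}
For $2\le j\le p\le\infty$ with $j$ finite, let $\cX^p_j(\RR^d)$ be the set of $\xi\in\cC^p(\RR^d)$ such that, at every point of $[0,T]$, the vector $\dot\xi$ is nonzero and the vectors $\dot\xi,\ddot\xi,\dots,\xi^{(j)}$ are not all collinear. Such paths are called \emph{turning}. We set $\cX(\RR^d)=\bigcup_j\cX_j^\infty(\RR^d)$, with the topology of $\cC^\infty$.
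\end{defn}

For instance, $\cX^p_2$ consists of the regular curves with nowhere vanishing curvature.

\begin{lem}
The sets $\cX_j^p(\RR^d)$ are open in $\cC^p(\RR^d)$. They are dense if $d\ge3$, or if $d=2$ and $j\ge3$.
\end{lem}

\begin{proof}
The excluded values of $(\dot\xi,\dots,\xi^{(j)})$ form a closed set, which gives openness. This set is the union of two submanifolds of codimensions $d$ and $(j-1)(d-1)$, both at least $2$ in the stated cases. Add to a smooth path a polynomial of degree $j$ without constant term. The first $j$ derivatives of the sum define a submersion on the space of pairs (time, coefficients). The excluded pairs thus have codimension at least $2$, so they project to a null set of coefficients.
\end{proof}

We will use the following known results.

\begin{itemize}
\item[(F1)] A continuous path of bounded variation with trivial signature factors through a continuous loop in a real tree. This is the theorem of \cite{HL}, in the form of \cite[Theorem 1.1]{BGLY}.
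\item[(F2)] If two random continuous paths of bounded variation in $\RR^d$ have the same expected signature, and this series has infinite radius of convergence, then their signatures have the same law \cite[Proposition 6.1]{CL}.
\item[(F3)] Let $S^0$ be the subordinator with $\EE e^{-zS^0_\tau}=e^{-\tau z^\beta}$. There is $C_\beta\in(0,\infty)$ such that $\liminf_{h\downarrow0}S^0_h/\Lambda(h)=1$ almost surely, where $\Lambda(h)=C_\beta h^{1/\beta}(\log|\log h|)^{1-1/\beta}$. For $\beta<1$ this is Fristedt's law of the iterated logarithm, see \cite[Chapter III, Theorem 11]{Be}. For $\beta=1$ it is trivial, as $S^0_\tau=\tau$.
\item[(F4)] Let $\Phi$ be a Borel map between standard Borel spaces. A real Borel function $F$ which is constant on the fibres of $\Phi$ is a Borel function of $\Phi$. This follows from Lusin's separation theorem \cite[Theorem 14.7]{Ke}, applied to the images of $\{F<q\}$ and $\{F\ge q\}$ for rational $q$.
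\item[(F5)] The Schwarzian derivative $\cS f=f'''/f'-\frac32(f''/f')^2$ satisfies $\cS(f\circ\psi)=(\cS f\circ\psi)(\psi')^2+\cS\psi$, see \cite[Chapter 1]{OT}. By direct computation, $\cB_f(a,b)=\partial_a\partial_b\log\frac{f(a)-f(b)}{a-b}$ satisfies $\cB_f(a,a)=\cS f(a)/6$ and is unchanged when $f$ is post-composed with an increasing M\"obius map.
\end{itemize}

\subsection{Sampling along a subordinator}

We first realize $k$ as a signed potential density.

\begin{prop}\label{prop:sampling}
There is a subordinator $S=S^0+S^1$, where $S^1$ is an independent compound Poisson process with absolutely continuous L\'evy measure, and a signed measure $\QQ\ll\PP$ of total mass one, with the following properties. The time $\tau_*=\inf\{\tau:S_\tau\ge T\}$ has all exponential moments under $|\QQ|$, and for all $n\ge1$ and bounded Borel $f$,
\begin{equation}\label{eq:potential}
\int\int_{0<\tau_1<\dots<\tau_n<\tau_*}f(S_{\tau_1},\dots,S_{\tau_n})\dd\tau\dd\QQ=\int_{\Delta^n}f(r)\prod_{l=1}^nk(r_l-r_{l-1})\dd r .
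\end{equation}
In particular, for a Lipschitz path $x$, the \emph{sampled path} $X_\tau=\int_0^\tau u(S_{\tau'})\dd\tau'$, $0\le\tau\le\tau_*$, satisfies
\begin{equation}\label{eq:expected}
\VSig{x}{k}^{i_n\cdots i_1}=\int\Sig(X)^{i_1\cdots i_n}\dd\QQ .
\end{equation}
\end{prop}

\begin{proof}
We compute in the convolution algebra of measures on $[0,T]$. Let $k_a(h)=h^{a-1}/\Gamma(a)$ for $a>0$ and $k_0=\delta_0$. The function $k_{1-\beta}*k$ equals $g$ if $\beta=1$, and otherwise equals
\[
h\mapsto\frac1{\Gamma(1-\beta)}\int_0^1(1-y)^{-\beta}y^{\beta-1}g(hy)\dd y.
\]
It is smooth and takes the value $1$ at $0$. If $\varrho$ is its derivative, then $k_{1-\beta}*k=k_1*(\delta_0+\varrho)$. Convolving with $k_\beta$ and differentiating gives $k=k_\beta*(\delta_0+\varrho)$. Set
\[
\Pi=k_{1-\beta}*\big(\varrho(0)\delta_0+\varrho'\big)*\sum_{i\ge0}(-\varrho)^{*i}.
\]
The series converges because $\varrho$ is bounded, and $\Pi=c\,\delta_0+\varpi$ with $c\in\RR$ and $\varpi\in L^1(0,T)$. We have $k_\beta*\Pi*k=\varrho*k_\beta=k-k_\beta$. Iterating, and using $\|k_{i\beta}\|_{L^1}=T^{i\beta}/\Gamma(i\beta+1)$, we get
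\begin{equation}\label{eq:series}
k=\sum_{i\ge0}k_{(i+1)\beta}*\Pi^{*i}\qquad\text{in }L^1(0,T).
\end{equation}

Extend $\varpi$, and with it $\Pi$, to $(0,\infty)$ so that $\varpi$ is integrable with integral $-c$. Let $S^1$ have L\'evy measure $|\varpi(h)|\dd h$, and put
\[
W_\tau=e^{(c+\|\varpi\|_1)\tau}\prod_{\tau'\le\tau,\ \Delta S^1_{\tau'}\ne0}\operatorname{sgn}\varpi(\Delta S^1_{\tau'}).
\]
Conditioning on the number of jumps gives $\EE[W_\tau;S^1_\tau\in\cdot\,]=\sum_i\tau^i\Pi^{*i}/i!$, a measure of total mass one. The increments of $S$, paired with the corresponding ratios of $W$, are independent and stationary. In particular $W$ is a martingale. Laplace transforms show that
\[
\int_0^\infty\frac{\tau^i}{i!}\,\PP(S^0_\tau\in\dd h)\dd\tau=k_{(i+1)\beta}(h)\dd h .
\]
Hence $\int_0^\infty e^{a\tau}\PP(S^0_\tau\le T)\dd\tau<\infty$ for every $a$, so that $\tau_*$ has all exponential moments under $\PP$. This also justifies Fubini's theorem, and \eqref{eq:series} yields
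\begin{equation}\label{eq:onepoint}
\int_0^\infty\EE[W_\tau;S_\tau\in\dd h]\dd\tau=k(h)\dd h\qquad\text{on }[0,T].
\end{equation}

Define $\QQ=W_{\tau_*}\PP$. Since $|W_{\tau\wedge\tau_*}|\le e^{2\|\varpi\|_1\tau_*}$, the assertions on mass and moments hold. By optional stopping, the left side of \eqref{eq:potential} is the integral over $0<\tau_1<\dots<\tau_n$ of
$\EE[W_{\tau_n}f(S_{\tau_1},\dots,S_{\tau_n});S_{\tau_n}<T]$.
Applying \eqref{eq:onepoint} to each increment proves \eqref{eq:potential}. Formula \eqref{eq:expected} follows from \eqref{eq:rev}.
\end{proof}

\begin{rem}
For $k(h)=e^{-\lambda h}$ we have $\Pi=-\lambda\delta_0$ on $[0,T]$, and \eqref{eq:expected} is the conversion formula of \cite[Proposition 2.44]{HHPT}.
\end{rem}

\subsection{Nonlinear functions of the direction}

The integrand in \eqref{eq:rev} is linear in each velocity. We now show that a measure which annihilates these integrals also annihilates arbitrary functions of the directions.

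\begin{nota}\label{nota}
Let $2\le j\le p<\infty$ and $d'\ge0$, and let $\sK\subset\cX^p_j(\RR^d)\times\cC^{0,1}(\RR^{d'})$ be compact. For $x=(\xi,\eta)\in\sK$ we set
\[
v(r)=|\dot\xi_{T-r}|,\qquad\theta(r)=\frac{\dot\xi_{T-r}}{v(r)},\qquad\zeta(r)=\frac{u(r)}{v(r)},\qquad D=v^{-1/\beta}\frac{\dd}{\dd r}.
\]
For $\dot\eta$ we use a bounded version which is jointly Borel in the path and in time, such as an upper limit of difference quotients. The \emph{record} of $(x,r)\in\sK\times\Delta^n$ is
\[
O(x,r)=\Big(\big(D^i\theta(r_l)\big)_{0\le i<p,\ 0\le l\le n},\ \big(\zeta(r_l)\big)_{1\le l\le n}\Big).
\]
To a signed measure $\mu$ on $\sK$ we associate the finite signed measures
\[
M_n(\dd x,\dd r)=\mu(\dd x)\prod_{l=1}^nk(r_l-r_{l-1})\,v(r_l)\dd r_l\qquad\text{on }\sK\times\Delta^n .
\]
\end{nota}

The record contains neither the times $r_l$ nor the speeds $v(r_l)$. The turning condition implies that $\theta',\dots,\theta^{(j-1)}$ have no common zero, and hence that $D\theta,\dots,D^{j-1}\theta$ have none. By Taylor's formula and compactness, all level sets of $\theta$ are therefore finite.

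\begin{prop}\label{prop:record}
If $\mu$ is annihilating, then the image of $M_n$ under $O$ is zero for every $n\geq1$.
\end{prop}

The proof uses a standard consequence of (F1).

\begin{lem}\label{lem:tree}
Two locally injective Lipschitz paths which start at the origin and have the same signature differ by an increasing reparameterization.
\end{lem}

\begin{proof}
Apply (F1) to the first path followed by the reversal of the second. The two halves of the loop are locally injective paths in a real tree with the same endpoints. It suffices to show that such a path $\phi$ is injective, since both halves then parameterize the same arc.

Suppose that $\phi(a)=\phi(b)=o$ with $a<b$, and let $c\in(a,b)$ maximize the distance to $o$. If $c'\ne c$ is close to $c$, then $\phi(c')$ differs from $\phi(c)$ and is no farther from $o$. So the arc from $\phi(c)$ to $\phi(c')$ begins with a nontrivial piece of the arc from $\phi(c)$ to $o$, and $\phi$ covers this piece between the times $c$ and $c'$. Taking $c'$ on both sides of $c$ contradicts local injectivity.
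\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:record}]
We realize $(S^0,S^1)$ on the Skorokhod space $\Omega$ and view $\Sig(X)$ as a Borel map on $\sK\times\Omega$.

\emph{Step 1: the image of $\mu\otimes\QQ$ under $\Sig(X)$ is zero.} By \eqref{eq:expected}, the positive and negative parts of $\mu\otimes\QQ$ have the same mass and give the same integral to $\Sig(X)$. Level $n$ of $\Sig(X)$ is bounded by $(C\tau_*)^n/n!$, so this integral has infinite radius of convergence. After normalization, (F2) applies.

\emph{Step 2: a set of full measure.} The L\'evy measure of $S$ is absolutely continuous and the level sets of $\theta$ are finite. By the compensation formula, for each $x$ we have almost surely
\begin{equation}\label{eq:uturn}
\theta(S_\tau)\ne-\theta(S_{\tau-})\qquad\text{for all }0<\tau<\tau_* .
\end{equation}
Almost surely $S$ is strictly increasing and $0<\tau_*<\infty$. By (F3) and Fubini's theorem, almost surely also
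\begin{equation}\label{eq:lil}
\liminf_{h\downarrow0}\frac{S_{\tau+h}-S_\tau}{\Lambda(h)}=1\qquad\text{for almost every }\tau .
\end{equation}
Let $\Omega_0\subset\sK\times\Omega$ be a Borel set of full $|\mu|\otimes\PP$-measure on which all this holds. On $\Omega_0$ the path $X$ is locally injective. Indeed, by \eqref{eq:uturn}, the scalar product of its first block with $\theta(S_{\tau-})+\theta(S_\tau)$ is strictly increasing near $\tau$. At the two endpoints we use the one-sided limit of $\theta(S)$ instead.

\emph{Step 3: what the signature determines on $\Omega_0$.} Parameterize $X$ by the arc length $\sigma=\int_0^\tau v(S_{\tau'})\dd\tau'$ of its first block. Let $\sigma_*$ be the total length and put $R_\sigma=S_{\tau(\sigma)}$ for $\sigma<\sigma_*$. In this parameter the velocity of $X$ is $\zeta(R_\sigma)$. By Lemma~\ref{lem:tree}, $\Sig(X)$ determines $\sigma_*$ and determines $\zeta(R)$ almost everywhere. By right continuity it determines $\theta(R)$ everywhere on $[0,\sigma_*)$.

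Next let $\varphi$ be a real $C^1$ function on $[0,T]$. The change of parameter is bi-Lipschitz, and $\tau(\sigma+h)-\tau(\sigma)\sim h/v(R_\sigma)$ as $h\downarrow0$. Hence \eqref{eq:lil} gives
\[
\liminf_{h\downarrow0}\frac{|\varphi(R_{\sigma+h})-\varphi(R_\sigma)|}{\Lambda(h)}=|D\varphi(R_\sigma)|\qquad\text{for almost every }\sigma .
\]
Where $D\varphi(R_\sigma)\ne0$, its sign is that of $\varphi(R_{\sigma+h})-\varphi(R_\sigma)$ for small $h$. So the function $\varphi(R)$ determines $D\varphi(R)$ almost everywhere, and then everywhere by right continuity. By induction, $\Sig(X)$ determines $D^i\theta(R)$ for all $i<p$, including the values at $R_0=0$.

\emph{Step 4: conclusion.} For bounded Borel $f$, the integrable Borel function
\[
F=\int_{0<\sigma_1<\dots<\sigma_n<\sigma_*}f\big(O(x,(R_{\sigma_1},\dots,R_{\sigma_n}))\big)\dd\sigma
\]
is constant on the fibres of $\Sig(X)$ in $\Omega_0$. By (F4) and Step 1, $\int F\dd(\mu\otimes\QQ)=0$. Substituting $\dd\sigma_l=v(S_{\tau_l})\dd\tau_l$ and using \eqref{eq:potential}, we see that this integral equals $\int f(O)\dd M_n$.
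\end{proof}

\section{The unaugmented Volterra signature as feature map}\label{sec:feature}

We now turn to approximation and point separation. Our main result is the following.

\begin{thm}\label{thm:main}
Let $k$ satisfy Hypothesis~\ref{hyp:k}, let $d,j\ge2$ and $d'\ge0$, and let $\sK$ be a compact set of paths $x=(\xi,\eta)$ in $\cX^p_j(\RR^d)\times\cC^{0,1}(\RR^{d'})$. Assume one of the following.
\begin{itemize}
\item[(i)] The order $m(k)$ is finite and $p\ge j+m(k)+2$.
\item[(ii)] We have $\beta<1$ and $p\ge j+2$, and the numbers $|\dot\xi_T|$ and $\langle\dot\xi_T,\ddot\xi_T\rangle$ are constant on $\sK$.
\end{itemize}
Then for every continuous $F:\sK\to\RR$ and every $\varepsilon>0$ there is a finite linear combination $\ell$ of words in $\{1,\dots,d+d'\}$ such that
\[
\sup_{x\in\sK}\big|F(x)-\langle\ell,\VSig{x}{k}\rangle\big|<\varepsilon .
\]
\end{thm}

Both blocks are part of the data and vary over $\sK$. For analytic $g$ we obtain a complete classification.

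\begin{thm}\label{thm:class}
Let $k$ satisfy Hypothesis~\ref{hyp:k} with $g$ real analytic on $[0,T]$, and let $d\ge2$.
\begin{itemize}
\item[(i)] The map $\VSig{\cdot}{k}$ is linearly universal on every compact subset of $\cX(\RR^d)$ if and only if $k$ is not projective.
\item[(ii)] It is injective on $\cX(\RR^d)$ if and only if $k$ is not constant.
\end{itemize}
\end{thm}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:speed} and~\ref{sec:univ}, and Theorem~\ref{thm:class} at the end of Section~\ref{sec:sym}.

\subsection{Reading the speed from the kernel}\label{sec:speed}

Our first aim is to add information on the speed to the record. We keep Notation~\ref{nota} and introduce the \emph{intrinsic time} $\varsigma(r)=\int_0^rv^{1/\beta}$, so that $D=\dd/\dd\varsigma$. Let $L_x=\varsigma(T)$, and let $t:[0,L_x]\to[0,T]$ be the inverse of $\varsigma$. Then $v\circ t=(t')^{-\beta}$. We will argue by contradiction from the following assumption.

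\begin{hyp}\label{hyp:mu}
The measure $\mu$ is nonzero and annihilating. Its support $\sK$ is a compact subset of $\cX_j^p(\RR^d)\times\cC^{0,1}(\RR^{d'})$ with $p=j+m+2$. The integer $m$ and the functions $I=I_x$ on $[0,T]$ are given by one of two cases:
\begin{itemize}
\item[(A)] $m=m(k)<\infty$ and $I=v$;
\item[(B)] $\beta<1$, $m=0$ and $I\circ t=\cS t-2\omega^2(t')^2$, with $\omega$ as in Definition~\ref{def:order}.
\end{itemize}
\end{hyp}

All constants below are uniform over $\sK$. A path may take the same direction at distant times, so the record need not reveal whether a link is short. We avoid this ambiguity by working with almost longest curves. Set
\[
\vartheta=(\theta,D\theta,\dots,D^{j-2}\theta),\qquad\Theta_x(r)=\int_0^r|\dot\vartheta|,\qquad\Theta^*=\max_{x\in\sK}\Theta_x(T).
\]
The curves $\vartheta$ form a compact subset of $C^{m+3}$, and by the turning condition $|\dot\vartheta|\ge2c_0$ for some $c_0>0$. Choose $0<\delta<\Theta^*$ so small that any two tangent vectors on an arc of $\vartheta$ of length at most $2\delta$ make an angle of at most $\pi/3$. On such an arc $[a,b]$ the chord $\vartheta(b)-\vartheta(a)$ is nonzero, and its unit vector $e$ satisfies
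\begin{equation}\label{eq:chord}
\langle e,\dot\vartheta\rangle\ge c_0\qquad\text{on }[a,b].
\end{equation}
Define
\[
E_n=\Big\{(x,r)\in\sK\times\Delta^n:\ \sum_{l=1}^n\min\big(|\vartheta(r_l)-\vartheta(r_{l-1})|,\delta\big)>\Theta^*-\delta\Big\}.
\]
Membership in $E_n$ depends only on the record. On $E_n$ the length of $\vartheta$ over any one link is less than $2\delta$, because the other links have total length more than $\Theta^*-2\delta$. So \eqref{eq:chord} holds on every link.

\begin{prop}\label{prop:speed}
Under Hypothesis~\ref{hyp:mu}, the image of $\one_{E_n}M_n$ under $(O,I(r_1),\dots,I(r_n))$ is zero for every $n\geq1$.
\end{prop}

We will let additional points of the chain collide with $r_l$. The next lemma describes what this reveals. Let $\psi\in C^{m+3}$ and $\rho\in C^{m+2}$ be functions on an interval $[0,Y]$ with $\psi(0)=0$, $\psi'>0$ and $\rho>0$. Define the $C^{m+2}$ functions
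\begin{equation}\label{eq:GH}
\begin{aligned}
G(a,b)&=\Big(\frac{\psi(a)-\psi(b)}{a-b}\Big)^{\beta-1}g\big(\psi(a)-\psi(b)\big),\\
H(a,b)&=G(a,0)\rho(a)\;G(b,a)\rho(b)\;G(0,b)\rho(0).
\end{aligned}
\end{equation}
By the $i$-jet of a function we mean its derivatives of order at most $i$ at the origin.

\begin{lem}\label{lem:jet}
In case \textup{(A)} the $(m+2)$-jet of $H$ determines $\rho(0)/\psi'(0)$. In case \textup{(B)} it determines $\cS\psi(0)-2\omega^2\psi'(0)^2$.
\end{lem}

\begin{proof}
Since $\partial_a\partial_b\log H(b,a)=\partial_a\partial_b\log G(a,b)$, we know the $m$-jet of the latter. Let $\chi=s_\omega/s_\omega'$ and $f=\chi\circ\psi$ near $0$. We have $\cS\chi=-2\omega^2$ and $s_\omega(a-b)=(\chi(a)-\chi(b))s'_\omega(a)s'_\omega(b)$. By the definition of $\gamma$, the second identity gives
\begin{equation}\label{eq:mixed}
\partial_a\partial_b\log G(a,b)=(\beta-1)\cB_f(a,b)-\psi'(a)\psi'(b)\,\gamma''\big(\psi(a)-\psi(b)\big).
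\end{equation}

Suppose that $\beta<1$. Then $\gamma''(0)=0$, so by (F5) the restriction of \eqref{eq:mixed} to the diagonal yields the $m$-jet of $\cS f=\cS\psi-2\omega^2(\psi')^2$. This settles case (B). Without changing $\cS f$ or $\cB_f$, we may compose $f$ with a M\"obius map so that its $2$-jet is $(0,1,0)$. The equation $f'''=f'\cS f+\frac32(f'')^2/f'$ then determines the $(m+3)$-jet of $f$, and hence the $m$-jet of $\cB_f$.

In case (A) we therefore know the $m$-jet of the last term of \eqref{eq:mixed}, whether $\beta<1$ or $\beta=1$. Up to sign, its Taylor polynomial of degree $m$ is
\[
\gamma^{(m+2)}(0)\,\psi'(0)^{m+2}\,\frac{(a-b)^m}{m!},
\]
which determines $\psi'(0)>0$. Finally $H(0,0)=\big(g(0)\psi'(0)^{\beta-1}\rho(0)\big)^3$ determines $\rho(0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
\emph{Step 1: coordinates on the links.} For $(x,r)\in E_n$, let $Y_l$ and $e_l$ be the length and the unit vector of $\vartheta(r_l)-\vartheta(r_{l-1})$. By \eqref{eq:chord},
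\begin{equation}\label{eq:y}
y(s)=\langle e_l,\vartheta(r_l)-\vartheta(s)\rangle
\end{equation}
is a decreasing diffeomorphism of the $l$th link onto $[0,Y_l]$. Write its inverse as $s=r_l-\psi_l(y)$, and put $\rho_l(y)=v(r_l-\psi_l(y))\psi_l'(y)$. The functions $\psi_l$ and $\rho_l$ are uniformly bounded in $C^{m+3}$ and $C^{m+2}$, and $\psi'_l$ is uniformly bounded below. Let $G_l,H_l$ be the associated functions \eqref{eq:GH}, and let $J_l$ be the $(m+2)$-jet of $H_l$. Then $J=(J_1,\dots,J_n)$ is bounded and continuous on $E_n$.

\emph{Step 2: inserting points.} We claim that
\begin{equation}\label{eq:monomial}
\int_{E_n}f(O)\,Q(J)\dd M_n=0
\end{equation}
for every bounded Borel $f$ and every monomial $Q$. By dominated convergence we may assume that $f(O)$ vanishes unless all $Y_l$ exceed some $\varepsilon_0>0$.

Fix $l$ and write the part of $Q(J)$ which involves $J_l$ as
\[
Q_l=\prod_{i=1}^q\partial_1^{a_{3i-2}}\partial_2^{a_{3i-1}}H_l(0,0),\qquad a_{3i-2}+a_{3i-1}\le m+2 .
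\]
Complete the multi-index $a$ by $a_{3i}=0$. If $q=0$, leave the link as it is. Otherwise insert $3q$ points $r_l>s_1>\dots>s_{3q}>r_{l-1}$, and put $y_i=y(s_i)$ and $y_0=0$. In the measure on the longer chains, the factor $k(r_l-r_{l-1})$ is replaced by
\[
P(y)\prod_{i=1}^{3q}(y_i-y_{i-1})^{\beta-1}\dd y_i,
\]
where
\[
P(y)=k\big(\psi_l(Y_l)-\psi_l(y_{3q})\big)\prod_{i=1}^{3q}G_l(y_i,y_{i-1})\rho_l(y_i).
\]
This formula defines $P$ on the whole cube $[0,\varepsilon_0/2]^{3q}$. For fixed $y_3,y_6,\dots,y_{3q}$, it is a product of $C^{m+2}$ functions of the separate pairs $(y_{3i-2},y_{3i-1})$. Hence $\partial^aP$ exists, is continuous, and is uniformly bounded on the cube. Setting $y_3=y_6=\dots=y_{3q}=0$ turns $P$ into $k(r_l-r_{l-1})\prod_iH_l(y_{3i-2},y_{3i-1})$, so that
\[
\partial^aP(0)=k(r_l-r_{l-1})\,Q_l .
\]

Take a nonnegative $\varphi\in C_c^\infty(0,1)$ with integral one, and let $\varphi_\varepsilon(y)=\prod_{i=1}^{3q}\varepsilon^{-1}\varphi(y_i/\varepsilon-i)$. For small $\varepsilon$ this function is supported in $\{0<y_1<\dots<y_{3q}<\varepsilon_0/2\}$. By \eqref{eq:y},
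\[
(-1)^{|a|}\,\partial^a\varphi_\varepsilon(y)\prod_{i=1}^{3q}(y_i-y_{i-1})^{1-\beta}
\]
is a bounded Borel function of the record of the longer chain. Multiply these functions over all links, multiply by $\one_{E_n}f(O)$ evaluated at the original chain, and apply Proposition~\ref{prop:record}. After integration by parts, the points inserted in the $l$th link contribute $\int\partial^aP\,\varphi_\varepsilon\dd y$. This is uniformly bounded and tends to $k(r_l-r_{l-1})Q_l$ as $\varepsilon\to0$. Dominated convergence proves \eqref{eq:monomial}.

\emph{Step 3: conclusion.} Since $J$ is bounded, \eqref{eq:monomial} shows that the image of $\one_{E_n}M_n$ under $(O,J)$ is zero. By (F4) it remains to check that $(O,J)$ determines $I(r_l)$. In case (A) this is Lemma~\ref{lem:jet}, because $v(r_l)=\rho_l(0)/\psi_l'(0)$. In case (B), let $\bar y=y\circ t$, so that $\psi_l\circ\bar y=r_l-t$. The chain rule in (F5) gives, at the point $\varsigma(r_l)$,
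\[
I(r_l)=\big(\cS\psi_l(0)-2\omega^2\psi_l'(0)^2\big)(\bar y')^2+\cS\bar y .
\]
The bracket is determined by $J_l$. The derivatives $\bar y^{(i)}=-\langle e_l,D^i\vartheta(r_l)\rangle$, $1\le i\le3$, are determined by $O$, since $j+1<p$.
\end{proof}

\subsection{Universal approximation}\label{sec:univ}

We now let the number of points tend to infinity. With $\lambda=-g'(0)/g(0)$, define
\begin{gather*}
w_x(\varsigma)=\Big(\frac{t'(\varsigma)}{t'(0)}\Big)^{(1-\beta)/2}e^{-\lambda t(\varsigma)},\\
\cU=\big\{(x,\varsigma):x\in\sK,\ 0<\varsigma<L_x,\ \Theta_x(t(\varsigma))>\Theta^*-\delta\big\}.
\end{gather*}
For a monomial $\varphi$ on $\RR\times\RR^{d+d'}\times\RR$ let
\[
N_\varphi(x,\varsigma)=\frac1\varsigma\int_0^\varsigma\varphi\big(a,\zeta(t(a)),I(t(a))\big)\dd a,
\]
and let $N$ be the countable family of these bounded functions. By the Weierstrass theorem, $N(x,\varsigma)$ determines $\varsigma$ and, almost everywhere on $[0,\varsigma]$, the functions $\zeta\circ t$ and $I\circ t$.

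\begin{prop}\label{prop:limit}
Under Hypothesis~\ref{hyp:mu}, the image under $N$ of the measure $\nu=\one_\cU\,w_x(\varsigma)\,\mu(\dd x)\dd\varsigma$ is zero.
\end{prop}

\begin{proof}
For $(x,r)\in E_n$ put $\varsigma_l=\varsigma(r_l)$ and $h_l=\varsigma_l-\varsigma_{l-1}$. We estimate these numbers from the record by
\[
\widehat h_l=\frac{2\,|\vartheta(r_l)-\vartheta(r_{l-1})|}{|D\vartheta(r_l)+D\vartheta(r_{l-1})|},\qquad\widehat\varsigma_l=\widehat h_1+\dots+\widehat h_l .
\]
By \eqref{eq:chord} the denominator is bounded below and $\widehat h_l$ is comparable to $h_l$. Since $\delta<\Theta^*$, both $\varsigma_n$ and $\widehat\varsigma_n$ are bounded below on $E_n$. The trapezoidal rule for the $C^3$ curve $\vartheta\circ t$ gives $\widehat h_l=h_l(1+O(h_l^2))$.

Let $E_n'$ be the subset of $E_n$ on which $\max_l\widehat h_l\le n^{-2/3}$. There
\begin{equation}\label{eq:errors}
\sum_lh_l^2=O(n^{-2/3}),\qquad\widehat\varsigma_l-\varsigma_l=O(n^{-4/3}),\qquad(\widehat\varsigma_n/\varsigma_n)^{n-1}=1+O(n^{-1/3}).
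\end{equation}
Taylor's formula gives $r_l-r_{l-1}=h_l\sqrt{t'(\varsigma_l)t'(\varsigma_{l-1})}\,(1+O(h_l^2))$ and $g(h)=g(0)e^{-\lambda h}(1+O(h^2))$. Moreover $v(r_l)\dd r_l=t'(\varsigma_l)^{1-\beta}\dd\varsigma_l$. Therefore
\begin{equation}\label{eq:link}
k(r_l-r_{l-1})v(r_l)\dd r_l=g(0)\,\widehat h_l^{\,\beta-1}\,\frac{w_x(\varsigma_l)}{w_x(\varsigma_{l-1})}\big(1+O(h_l^2)\big)\dd\varsigma_l .
\end{equation}

Fix monomials $\varphi_1,\dots,\varphi_q$, where $q\ge0$. We apply Proposition~\ref{prop:speed} to the bounded function
\[
\one_{E_n'}\,\frac{(n-1)!}{\widehat\varsigma_n^{\,n-1}}\ \prod_{l=1}^n\frac{\widehat h_l^{\,1-\beta}}{g(0)}\ \prod_{i=1}^q\Big(\frac1n\sum_{l=1}^n\varphi_i\big(\widehat\varsigma_l,\zeta(r_l),I(r_l)\big)\Big).
\]
The ratios in \eqref{eq:link} telescope. For fixed $\varsigma_n=\varsigma$, the measure $(n-1)!\,\varsigma^{1-n}\dd\varsigma_1\cdots\dd\varsigma_{n-1}$ is the law of the order statistics of $n-1$ independent uniform points in $[0,\varsigma]$. Writing $\mathbf E$ for the corresponding expectation and using \eqref{eq:errors}, we obtain
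\[
\int_\sK\int_0^{L_x}w_x(\varsigma)\,\mathbf E\Big[\one_{E'_n}\prod_{i=1}^q\Big(\frac1n\sum_{l=1}^n\varphi_i\big(\varsigma_l,\zeta(r_l),I(r_l)\big)\Big)\Big]\dd\varsigma\,\mu(\dd x)=O(n^{-1/3}).
\]

If $(x,\varsigma)\notin\cU$, the indicator vanishes. If $(x,\varsigma)\in\cU$, it tends to one in probability. Indeed, $\max_lh_l\le n^{-3/4}$ with probability tending to one, and the sum defining $E_n$ tends to $\Theta_x(t(\varsigma))$ as the mesh tends to zero. By the law of large numbers the averages tend to $N_{\varphi_i}(x,\varsigma)$. Dominated convergence gives $\int\prod_iN_{\varphi_i}\dd\nu=0$. As $N$ takes values in a countable product of compact intervals, the Stone--Weierstrass theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that there is a nonzero annihilating measure $\mu$. Replace $\sK$ by its support and $p$ by its least admissible value. Then Hypothesis~\ref{hyp:mu} holds, in case (A) under (i) and in case (B) under (ii).

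In both cases $N(x,\varsigma)$ determines the function $t$ on $[0,\varsigma]$. Under (i) this is because $t'=(I\circ t)^{-1/\beta}$. Under (ii) the continuous function $I\circ t$ is known, and
\[
t'''=t'\big(I\circ t+2\omega^2(t')^2\big)+\tfrac32(t'')^2/t' .
\]
The initial values $t(0)=0$, $t'(0)$ and $t''(0)$ depend only on $v(0)$ and $\dot v(0)$, which are constant on $\sK$. So uniqueness for ordinary differential equations applies.

Consequently $N(x,\varsigma)$ determines the time $r=t(\varsigma)$, the number $t'(\varsigma)/w_x(\varsigma)$, and $u=v\zeta$ almost everywhere on $[0,r]$. Take continuous functions $f_1,\dots,f_q:[0,T]\to\RR^{d+d'}$, where $q\ge0$, and put $F_r(x)=\prod_i\int_0^r\langle f_i,u\rangle$. By (F4) and Proposition~\ref{prop:limit}, the function $\one_{\{r>T-\varepsilon\}}F_r(x)\,t'(\varsigma)/w_x(\varsigma)$ has zero integral against $\nu$. In the variable $r$ this reads
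\[
\int_{T-\varepsilon}^T\int_\sK\one_{\{\Theta_x(r)>\Theta^*-\delta\}}F_r(x)\,\mu(\dd x)\dd r=0 .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. We find that $F_T$ has zero $\mu$-integral over the set $\{x\in\sK:\Theta_x(T)>\Theta^*-\delta\}$. The functions $F_T$ span a unital algebra which separates the points of $\sK$. Hence the restriction of $\mu$ to this set is zero. But the set is a nonempty open subset of the support of $\mu$, a contradiction.
\end{proof}

\begin{rem}
The two numbers in Theorem~\ref{thm:main}(ii) can be used as inputs instead of being prescribed. Apply the theorem on each of their joint level sets in $\sK$. By compactness each approximation remains valid on nearby level sets, and a partition of unity in $\RR^2$ glues them together. So $F$ is a uniform limit of linear functionals whose coefficients depend continuously on these two numbers.
\end{rem}

\subsection{Injectivity}

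If $m(k)<\infty$, injectivity follows from Theorem~\ref{thm:main}(i) applied to sets of two paths. The next result covers the nonconstant projective kernels, with no normalization of the speed.

\begin{prop}\label{prop:inj}
Suppose that $\beta<1$, or that $k(h)=\alpha e^{-\lambda h}$ with $\lambda\ne0$. Then $\VSig{\cdot}{k}$ is injective on $\cX(\RR^d)$.
\end{prop}

\begin{proof}
Suppose that $x\ne\tilde x$ have the same Volterra signature, so that $\mu=\delta_x-\delta_{\tilde x}$ is annihilating. Since $u\circ t=(t')^{-\beta}\,\theta\circ t$, we reach a contradiction once we show that $L_x=L_{\tilde x}$, $t=\tilde t$ and $\theta\circ t=\tilde\theta\circ\tilde t$.

For the exponential kernel, test Proposition~\ref{prop:record} against $\theta(r_n)$. It shows that
\[
\int_0^{L_x}\varsigma^{n-1}e^{-\lambda t(\varsigma)}\theta(t(\varsigma))\dd\varsigma,\qquad n\ge1,
\]
is the same for both paths. So is, therefore, the function $\one_{[0,L_x]}e^{-\lambda t}\,\theta\circ t$. Its modulus gives $L_x$ and $t$, and its direction gives $\theta\circ t$.

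For $\beta<1$ we apply Proposition~\ref{prop:limit} in case (B). The section of $\cU$ above $x$ is empty or an interval with right endpoint $L_x$, and likewise for $\tilde x$. At least one section is nonempty, and the $\varsigma$-marginal of $\nu$ is zero. Hence $L_x=L_{\tilde x}=:L$ and $w_x=w_{\tilde x}$ near $L$. Testing $\nu$ against functions of $\varsigma$ times $N_\varphi$ gives $N(x,\cdot)=N(\tilde x,\cdot)$ near $L$. Thus $\theta\circ t=\tilde\theta\circ\tilde t$ and $I\circ t=\tilde I\circ\tilde t$ on $[0,L]$.

By (F5), the diffeomorphism $\phi=\tilde t\circ t^{-1}$ of $[0,T]$ solves $\cS\phi=2\omega^2((\phi')^2-1)$. It is therefore analytic, and so is
\begin{equation}\label{eq:bphi}
b_\phi(r):=\Big(\frac{\phi'(r)}{\phi'(0)}\Big)^{(1-\beta)/2}e^{-\lambda(\phi(r)-r)}.
\end{equation}
Since $b_\phi\circ t=w_{\tilde x}/w_x$, we have $b_\phi=1$ near $T$, and hence everywhere. So $f(r)=\phi(r)-r$ solves the autonomous equation $f'=\phi'(0)e^{2\lambda f/(1-\beta)}-1$ and is monotone. As $f(0)=f(T)=0$, we get $f=0$ and $t=\tilde t$.
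\end{proof}

\subsection{Time reparameterization and projective kernels}\label{sec:sym}

A projective kernel transforms simply under a two-parameter group of time changes. We show that this rules out linear universality. Here any $\beta>0$ is allowed.

\begin{prop}\label{prop:fail}
Let $k$ be projective and let $x\in\cC^\infty(\RR^d)$ have nowhere vanishing derivative. Then every neighbourhood of $x$ in $\cC^\infty(\RR^d)$ contains a compact set which carries a nonzero annihilating measure.
\end{prop}

\begin{proof}
\emph{Step 1: a family of paths.} Choose $T'>T$ such that $s_\omega>0$ on $(0,T']$ and $u$ extends smoothly to $[0,T']$ without zeros. The function $\sfc=s_\omega'/s_\omega$ satisfies
\[
\sfc'=-s_\omega^{-2}=\omega^2-\sfc^2,\qquad\sfc(b)-\sfc(a)=\frac{s_\omega(a-b)}{s_\omega(a)s_\omega(b)}.
\]
For $(A,B)$ near $(1,0)$, define an increasing map $\phi$ on $[0,T']$ by $\phi(0)=0$ and $\sfc\circ\phi=A\sfc+B$. Near $0$ this reads $\chi\circ\phi=\chi/(A+B\chi)$ with $\chi=1/\sfc$. So $\phi$ is jointly smooth in $(A,B,r)$, and $\phi'(0)=1/A$. The two identities above give
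\begin{equation}\label{eq:covariance}
\phi'=A\,\frac{(s_\omega\circ\phi)^2}{s_\omega^2},\qquad s_\omega\big(\phi(a)-\phi(b)\big)=s_\omega(a-b)\sqrt{\phi'(a)\phi'(b)}.
\end{equation}
With $b_\phi$ as in \eqref{eq:bphi}, it follows that
\begin{equation}\label{eq:telescope}
\prod_{l=1}^nk\big(\phi(r_l)-\phi(r_{l-1})\big)\,\phi'(r_l)^{1-\beta}=b_\phi(r_n)\prod_{l=1}^nk(r_l-r_{l-1}).
\end{equation}

Let $x^\phi$ be the path on $[0,T]$ whose backward velocity $u_\phi$ satisfies $(u_\phi\circ\phi)(\phi')^\beta=u$. The map $(A,B)\mapsto x^\phi$ is continuous into $\cC^\infty$ and sends $(1,0)$ to $x$. It is injective, since $\int_0^{\phi(r)}|u_\phi|^{1/\beta}=\int_0^r|u|^{1/\beta}$ recovers $\phi$ from $u_\phi$. We restrict $(A,B)$ to an open set on which $x^\phi$ lies in the given neighbourhood.

Put $T_\phi=\phi^{-1}(T)$. A change of variables in \eqref{eq:rev}, together with \eqref{eq:telescope}, gives for every word $w$ of length $n\ge1$
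\begin{equation}\label{eq:Z}
\VSig{x^\phi}{k}^w=\int_0^{T_\phi}b_\phi(r)\,Z^w(r)\dd r .
\end{equation}
Here $Z^w(r)$ is the integrand of \eqref{eq:rev} for $u$, with $r_n=r$, integrated over $r_1,\dots,r_{n-1}$. It does not depend on $\phi$, and by scaling it is $r^{n\beta-1}$ times a smooth function.

\emph{Step 2: a differential equation in the parameters.} Define $\Psi$ by $\Psi(\sfc(r))=s_\omega(r)^{1-\beta}e^{-\lambda r}$. By \eqref{eq:covariance},
\[
A^{\beta-1}b_\phi(r)=\frac{\Psi(A\sfc(r)+B)}{\Psi(\sfc(r))}.
\]
We have $(\omega^2-z^2)\Psi'(z)=((1-\beta)z-\lambda)\Psi(z)$, and differentiating gives
\[
(z^2-\omega^2)\Psi''+\big((3-\beta)z-\lambda\big)\Psi'+(1-\beta)\Psi=0 .
\]
On functions of $z=A\sfc(r)+B$, the operators $\partial_B$ and $\cE=A\partial_A+B\partial_B$ act as $\partial_z$ and $z\partial_z$. Hence
\[
\cP=(\cE+1)(\cE+1-\beta)-\omega^2\partial_B^2-\lambda\partial_B
\]
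annihilates $A^{\beta-1}b_\phi(r)$ for each $r$. It also annihilates $A^{\beta-1}$, which corresponds to the empty word. When we differentiate \eqref{eq:Z}, only boundary terms remain:
\begin{equation}\label{eq:boundary}
\cP\big[A^{\beta-1}\VSig{x^\phi}{k}^w\big]=\alpha_0\,Z^w(T_\phi)+\alpha_1\,(Z^w)'(T_\phi),
\end{equation}
where $\alpha_0,\alpha_1$ are smooth functions of $(A,B)$ which do not depend on $w$.

\emph{Step 3: the measure.} Since $B=\sfc(T)-A\sfc(T_\phi)$, we may use $(A,T_\phi)$ as coordinates. Let $\partial$ be the derivative in $A$ at fixed $T_\phi$. On a small open set where its rank is maximal, the $2\times3$ matrix $(\partial^i\alpha_l)_{0\le l\le1,\,0\le i\le2}$ has a smooth nowhere vanishing null vector $(q_0,q_1,q_2)$. Then $\cP_1=q_0+q_1\partial+q_2\partial^2$ annihilates the right side of \eqref{eq:boundary}. After shrinking the set, we may assume that the leading coefficient of $\cP_1$ has no zeros.

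The differential operator $\mathcal L=\cP_1\circ\cP\circ A^{\beta-1}$ is nonzero, as its principal symbol is a product of nonzero polynomials. It annihilates all coordinates of $\VSig{x^\phi}{k}$. Choose a test function $\varphi$ on the open set with $\mathcal L^*\varphi\ne0$, where $\mathcal L^*$ is the formal adjoint. The image of $\mathcal L^*\varphi\dd A\dd B$ under the injective map $(A,B)\mapsto x^\phi$ is a nonzero annihilating measure with compact support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The open sets $\cX_j^\infty$ increase with $j$, so a compact subset of $\cX(\RR^d)$ lies in one of them. If $k$ is not projective, then $m(k)<\infty$. Theorem~\ref{thm:main}(i) gives linear universality and hence injectivity. If $k$ is projective, Proposition~\ref{prop:fail} shows that linear universality fails, and Proposition~\ref{prop:inj} gives injectivity unless $k$ is constant. For constant $k$ we recover the classical signature up to scaling, and all reparameterizations of a path have the same image.
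\end{proof}

\section{Applications}\label{sec:app}

We close with some kernels of practical interest and a consequence for kernel methods.

\begin{example}[Finite state space kernels]
A scalar finite state space kernel in the sense of \cite[Section 2.4]{HHPT} is an exponential polynomial. If $k(0)\ne0$, Theorem~\ref{thm:main}(i) applies unless $k$ is a single exponential. For $k(h)=\sum_i\alpha_ie^{-\lambda_ih}$ with positive weights and at least two distinct rates, $(\log k)''(0)$ is the variance of the rates under the normalized weights, so $m(k)=0$. Linear universality then holds on all $\cC^4$-compact sets of regular curves with nowhere vanishing curvature. The same is true for the shifted power laws $(h+h_0)^{-a}$ with $a,h_0>0$.
\end{example}

\begin{example}[Singular kernels]
Let $\beta<1$. The kernel $h^{\beta-1}(1+h)^{-a}$ with $a\ne0$ has order $1$, and $h^{\beta-1}e^{-h^2}$ has order $2$. The fractional and gamma kernels $h^{\beta-1}e^{-\lambda h}$ are projective. Their Volterra signatures separate the points of $\cX(\RR^d)$ without being linearly universal on all its compact subsets. Theorem~\ref{thm:main}(ii) shows that two scalars repair this, matching the two parameters in the proof of Proposition~\ref{prop:fail}.
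\end{example}

The Volterra signature kernel of \cite[Section 3.4]{HHPT} is $\kappa^k(x,y)=\sum_w\VSig{x}{k}^w\,\VSig{y}{k}^w$. On bounded sets of paths, the coordinates of level $n$ are bounded by $C^n/\Gamma(n\beta+1)$, so the series converges uniformly.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, the reproducing kernel Hilbert space of $\kappa^k$ is dense in $C(\sK)$, and its maximum mean discrepancy separates probability measures on $\sK$. If $k$ is projective, there are two distinct compactly supported laws on $\cX(\RR^d)$ whose discrepancy is zero.
\end{cor}

\begin{proof}
The Hilbert space contains all coordinates of the feature map. If $\mu$ is the difference of two laws, their squared discrepancy is $\sum_w\big(\int\VSig{x}{k}^w\mu(\dd x)\big)^2$, which vanishes exactly when $\mu$ is annihilating. For the last claim, normalize the positive and negative parts of the measure in Proposition~\ref{prop:fail}, which have equal mass.
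\end{proof}

\begin{rem}\label{rem:scope}
Theorem~\ref{thm:main} cannot hold for all smooth paths. Let $k$ be a finite state space kernel, and let $u\ne0$ be smooth and supported in $(0,T/2)$. Consider the paths with backward velocities $u(\cdot-a)$, $0\le a\le T/2$. In \eqref{eq:rev} the shift only changes the first factor, to $k(r_1+a)$. As functions of $a$, all coordinates therefore lie in one finite-dimensional space.

We do not claim that our regularity assumptions are optimal. They allow piecewise linear interpolation only in the block $\eta$. For $\beta>1$ there is no stable subordinator, and in that range we have proved only the negative result, Proposition~\ref{prop:fail}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AS} E.~Abi Jaber and D.~Sotnikov. Exponentially fading memory signature. arXiv:2507.03700, 2025.

\bibitem{AFT} M.~Ali, Q.~Feng and S.~Tindel. The generalized Volterra signature. arXiv:2611.31967, 2026.

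\bibitem{BM} B.~Baeumer and M.~M.~Meerschaert. Stochastic solutions for fractional Cauchy problems. \emph{Fract. Calc. Appl. Anal.}, 4:481--500, 2001.

\bibitem{BCFSS} F.~Ban, X.~Chen, A.~Freilich, R.~A.~Servedio and S.~Sinha. Beyond trace reconstruction: population recovery from the deletion channel. arXiv:1904.05532, 2019.

\bibitem{Be} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{BGLY} H.~Boedihardjo, X.~Geng, T.~Lyons and D.~Yang. The signature of a rough path: uniqueness. \emph{Adv. Math.}, 293:720--737, 2016.

\bibitem{CL} I.~Chevyrev and T.~Lyons. Characteristic functions of measures on geometric rough paths. \emph{Ann. Probab.}, 44:4049--4082, 2016.

\bibitem{CHPP} C.~Cuchiero, P.~P.~Hager, J.~Pachschw\"oll and L.~Pelizzari. Stochastic Taylor expansions for Volterra equations and their geometry. arXiv:2611.33047, 2026.

\bibitem{HHPT} P.~P.~Hager, F.~N.~Harang, L.~Pelizzari and S.~Tindel. The Volterra signature. arXiv:2603.04525, 2026.

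\bibitem{HL} B.~Hambly and T.~Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171:109--167, 2010.

\bibitem{HT} F.~A.~Harang and S.~Tindel. Volterra equations driven by rough signals. \emph{Stochastic Process. Appl.}, 142:34--78, 2021.

\bibitem{Ke} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Ki} J.~F.~C.~Kingman. \emph{Regenerative Phenomena}. Wiley, 1972.

\bibitem{OT} V.~Ovsienko and S.~Tabachnikov. \emph{Projective Differential Geometry Old and New}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
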